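# Core Vector Machines: A Short Convergence Proof by One Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

The Core Vector Machine (CVM) of Tsang, Kwok and Cheung trains one-class and two-class L2-SVMs whose kernel has a constant diagonal. On $m$ patterns, it attains approximation ratio $(1+\varepsilon)^2$ for the equivalent minimum enclosing ball problem, in $O(m/\varepsilon^2+1/\varepsilon^4)$ time and $O(1/\varepsilon^2)$ working space. We give a short, self-contained proof. A variance identity bounds the growth of the radius. One integral then shows that, for $0<\varepsilon\le1$ and exact furthest-point search, CVM stops within $4/\varepsilon$ iterations. No duality theorem, half-space lemma or division of the run into phases is needed.

The original paper quotes $2/\varepsilon$ iterations. The same integral shows that an approximate solution does appear by then. However, we give instances on which CVM, with ties broken by index, stops only after $3/\varepsilon-6$ iterations. The constant 2 therefore cannot be kept for termination.

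**Keywords:** core vector machine, minimum enclosing ball, core set, Frank–Wolfe method, iteration bound

## 1. Introduction

Training a kernel support vector machine (SVM) means solving a quadratic program (QP) with one variable per pattern, which is too expensive when the number $m$ of patterns is large. Tsang et al. (2005) rewrote the L2-SVM, for kernels with constant $k(\mathbf x,\mathbf x)$, as a *minimum enclosing ball* (MEB) problem. Their CVM keeps the MEB of a small *core set* and repeatedly adds the point furthest from its center. It stops when the ball, enlarged by a factor $1+\varepsilon$, covers all the points. Their main result is that CVM has approximation ratio $(1+\varepsilon)^2$, takes time *linear* in $m$, and uses working space *independent* of $m$.

The hard part is to show that CVM stops after $O(1/\varepsilon)$ iterations. For this they cite Bădoiu and Clarkson (2002), whose argument compares the furthest distance with the *optimal* radius. The stopping test, however, compares it with the *current* radius, which can be smaller. Analyses that handle such a test add a further layer. They either count the iterations needed to halve the error and sum over all scales (Kumar et al., 2003; Yıldırım, 2008), or first prove a convergence rate and then analyze a second stretch of iterations (Clarkson, 2010; Jaggi, 2013).

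Our observation is that a single quantity, the relative gap between the current radius and the furthest distance, does all the work. Its square bounds the growth of the radius from below, and the gap is in turn bounded below by a function of the radius alone. The number of iterations is then at most an elementary integral, whose value is $4/\varepsilon$ for $0<\varepsilon\le1$. The whole argument consists of displays (1), (2), (7) and (8) below.

Section 2 states the variance identity, and Section 3 identifies the L2-SVM with an MEB problem. Section 4 describes CVM and proves its guarantees. Section 5 compares the proof with earlier ones. Section 6, which the proof does not use, shows that the termination bound $2/\varepsilon$ quoted by Tsang et al. is false in general. Section 7 concludes.

## 2. The Minimum Enclosing Ball Problem

Let $\mathbf p_1,\dots,\mathbf p_m$ be distinct points in a real Hilbert space, with $m\ge2$. Write

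$$D(\mathbf u)=\max_i\|\mathbf p_i-\mathbf u\|,\qquad R_*=\min_{\mathbf u}D(\mathbf u),$$

so that $R_*$ is the radius of their MEB. A *weight vector* $\alpha$ has nonnegative entries that sum to one. Its mean and variance are

$$\mathbf c(\alpha)=\sum_i\alpha_i\mathbf p_i,\qquad V(\alpha)=\sum_i\alpha_i\|\mathbf p_i-\mathbf c(\alpha)\|^2 .$$

Expanding the squares about $\mathbf c(\alpha)$ gives, for every $\mathbf u$, the classical identity

$$\sum_i\alpha_i\|\mathbf p_i-\mathbf u\|^2=V(\alpha)+\|\mathbf u-\mathbf c(\alpha)\|^2. \tag{1}$$

The left side is at most $D(\mathbf u)^2$. Hence, for all $\alpha$ and $\mathbf u$,

$$\sqrt{V(\alpha)}\le R_*\le D(\mathbf u). \tag{2}$$

## 3. L2-SVMs as MEB Problems

Let $k$ be a kernel with feature map $\varphi$ and constant diagonal $k(\mathbf x,\mathbf x)=\kappa$. Given patterns $\mathbf x_i$, labels $y_i=\pm1$ and a parameter $C>0$, the two-class L2-SVM is

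$$\min_{\mathbf w,b,\rho,\xi}\ \|\mathbf w\|^2+b^2-2\rho+C\sum_i\xi_i^2\ :\ y_i(\mathbf w'\varphi(\mathbf x_i)+b)\ge\rho-\xi_i\ \text{ for all } i. \tag{3}$$

Put

$$\mathbf u=(\mathbf w,\ b,\ \sqrt C\,\xi),\qquad \mathbf p_i=(y_i\varphi(\mathbf x_i),\ y_i,\ \mathbf e_i/\sqrt C),$$

where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^m$. For the one-class L2-SVM, set every $y_i=1$ and delete $b$ and the middle coordinate. In both cases $\|\mathbf p_i\|^2$ is a constant $\tilde\kappa$, and each entry of the matrix $\tilde{\mathbf K}=[\mathbf p_i'\mathbf p_j]$ costs one kernel evaluation.

Problem (3) now asks to minimize $\|\mathbf u\|^2-2\rho$ subject to $\mathbf u'\mathbf p_i\ge\rho$. For fixed $\mathbf u$, the best choice is $\rho=\min_i\mathbf u'\mathbf p_i$, and the objective becomes

$$\max_i\left(\|\mathbf u\|^2-2\mathbf u'\mathbf p_i\right)=D(\mathbf u)^2-\tilde\kappa .$$

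Thus the SVM variables are the center of a ball, and the optimal value $f^*$ of (3) satisfies

$$f^*+\tilde\kappa=R_*^2. \tag{4}$$

Also, (1) at $\mathbf u=\mathbf 0$ gives $V(\alpha)=\tilde\kappa-\alpha'\tilde{\mathbf K}\alpha$. Maximizing the variance is therefore exactly the QP that CVM solves on its core set.

## 4. The Core Vector Machine

In this notation, the algorithm of Tsang et al. (2005) is the following. Ties may be broken arbitrarily.

1. Take any of the points. Let $\mathbf p_a$ be furthest from it, and $\mathbf p_b$ furthest from $\mathbf p_a$. Set $\mathcal S_0=\{\mathbf p_a,\mathbf p_b\}$ and $t=0$.
2. Let $\alpha^t$ maximize $V$ among weight vectors supported on $\mathcal S_t$. Set $\mathbf c_t=\mathbf c(\alpha^t)$, $R_t=\sqrt{V(\alpha^t)}$ and $D_t=D(\mathbf c_t)$.
3. Stop if $D_t\le(1+\varepsilon)R_t$.
4. Form $\mathcal S_{t+1}$ by adding a point furthest from $\mathbf c_t$. Increase $t$ by one and return to Step 2.

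Let $\tau$ be the number of times Step 4 is executed. We assume $\varepsilon\le1$, since a larger $\varepsilon$ can only stop the same run sooner. As in the original paper, a kernel evaluation takes constant time, a QP in $s$ variables takes $O(s^3)$ time and $O(s^2)$ space, and storage of the training patterns is not counted.

**Theorem.** *For either L2-SVM of Section 3 and $0<\varepsilon\le1$, the following hold.*

*(a) CVM stops, with $\tau\le4/\varepsilon$.*

*(b) At $t=\tau$,*

$$R_t^2\le f^*+\tilde\kappa\le(1+\varepsilon)^2R_t^2. \tag{5}$$

*Moreover, $\mathbf u=\mathbf c_\tau$ and $\rho=\|\mathbf c_\tau\|^2$ satisfy the loose Karush–Kuhn–Tucker conditions*

$$\mathbf u'\mathbf p_i-\rho\ge-\left(\varepsilon+\tfrac{\varepsilon^2}{2}\right)\tilde\kappa\ \text{ for all } i,\qquad \mathbf u'\mathbf p_i=\rho\ \text{ if }\alpha^\tau_i>0. \tag{6}$$

*(c) Some iteration $t\le2/\varepsilon$ has $D_t\le(1+\varepsilon)R_*$. Also, (5) holds at every iteration $t\ge2/\varepsilon$ that the run reaches.*

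*(d) CVM takes $O(m/\varepsilon^2+1/\varepsilon^4)$ time and $O(1/\varepsilon^2)$ space.*

### 4.1 Adding One Point

Let $\mathbf p_\ell$ be at distance $d\ge R_t$ from $\mathbf c_t$, and give it extra weight by forming $\beta=(1-\lambda)\alpha^t+\lambda\mathbf e_\ell$. The mean moves a distance $\lambda d$, so (1) at $\mathbf u=\mathbf c_t$ gives

$$V(\beta)=(1-\lambda)R_t^2+\lambda d^2-\lambda^2d^2 .$$

At $\lambda=(d^2-R_t^2)/(2d^2)\in[0,\tfrac12]$, the right side equals $(d^2+R_t^2)^2/(2d)^2$. That is,

$$\sqrt{V(\beta)}=R_t+\frac d2\left(1-\frac{R_t}{d}\right)^2. \tag{7}$$

If $\mathbf p_\ell$ is the point added in Step 4, then $\beta$ is supported on $\mathcal S_{t+1}$, and so $R_{t+1}\ge\sqrt{V(\beta)}$.

### 4.2 Number of Iterations

Choose the unit of length so that $R_*=1$. By (2), we have $R_t\le1\le D_t$ and $R_0=\frac12\|\mathbf p_a-\mathbf p_b\|=\frac12D(\mathbf p_a)\ge\frac12$. Define

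$$\gamma_t=1-\frac{R_t}{D_t},\qquad \eta=\frac{\varepsilon}{1+\varepsilon}\le\frac12 .$$

At an iteration $t$ where CVM does not stop:

- $R_{t+1}-R_t\ge\gamma_t^2/2$, by (7) and $D_t\ge1$;
- $\gamma_t\ge1-r$ for every $r\ge R_t$, because $D_t\ge1$;
- $\gamma_t>\eta$, because the test in Step 3 failed.

So, if the run reaches iteration $T$,

$$T\ \le\ \sum_{t<T}\int_{R_t}^{R_{t+1}}\frac{2\,dr}{\gamma_t^2}\ \le\ \int_{R_0}^{R_T}\frac{2\,dr}{\max(1-r,\ \eta)^2}. \tag{8}$$

The integral over all of $[\frac12,1]$ equals $(2/\eta-4)+2/\eta=4/\varepsilon$. This proves (a).

Any other initial pair, such as one drawn from opposite classes, gives $\tau\le4/\varepsilon+2$ on integrating over $[0,1]$.

### 4.3 Approximate Optimality

On termination, (2) gives $R_\tau\le R_*\le D_\tau\le(1+\varepsilon)R_\tau$. With (4), this is (5).

No point of $\mathcal S_t$ is further than $R_t$ from $\mathbf c_t$, since (7) would then give a larger variance on $\mathcal S_t$. By (2) applied to $\mathcal S_t$, Step 2 thus does compute the MEB of the core set. The $\alpha^t$-weighted average of the squared distances to $\mathbf c_t$ is $R_t^2$, so every point of positive weight is at distance exactly $R_t$. Since $\rho=\tilde\kappa-R_\tau^2$, we have

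$$\mathbf u'\mathbf p_i-\rho=\tfrac12\left(R_\tau^2-\|\mathbf p_i-\mathbf c_\tau\|^2\right).$$

This vanishes when $\alpha_i^\tau>0$. By the stopping test it is always at least $-(\varepsilon+\varepsilon^2/2)R_\tau^2$. As $R_\tau^2\le\tilde\kappa$, we obtain (6), and (b) is proved.

For (c), note that (8) is valid in any unit of length for which $D_t\ge1$ for all $t<T$, and that

$$\int_0^{1-\eta}\frac{2\,dr}{(1-r)^2}=\frac2\varepsilon .$$

Let $T$ be the first iteration with $D_T\le(1+\varepsilon)R_*$. It exists because $\tau$ has this property. Take $(1+\varepsilon)R_*$ as the unit. Then $D_t>1$ for $t<T$ and $R_T\le R_*=1-\eta$, so $T\le2/\varepsilon$.

Similarly, suppose that (5) fails at an iteration $T$, and take $R_*$ as the unit. Then $R_T<1-\eta$, so $T<2/\varepsilon$. This proves (c).

In particular, one may cut the run off after $\lfloor2/\varepsilon\rfloor$ iterations and return the center with the smallest $D_t$. Its SVM objective $f$ satisfies $f+\tilde\kappa\le(1+\varepsilon)^2(f^*+\tilde\kappa)$.

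The case $\varepsilon=0$ is also immediate. Every added point lies outside the current ball and is therefore new, so CVM stops. It does so with $D_\tau\le R_\tau$, and by (2) the solution is exact.

### 4.4 Time and Space

The core set at iteration $t$ has $s=t+2$ points, and

$$\|\mathbf p_i-\mathbf c_t\|^2=2\tilde\kappa-R_t^2-2\sum_{\mathbf p_j\in\mathcal S_t}\alpha_j^t\tilde K_{ij}.$$

A scan that remembers only the furthest point seen so far thus takes $O(ms)$ time. The QP takes $O(s^3)$ time and $O(s^2)$ space, and Step 1 takes $O(m)$ time. Summing over $s\le4/\varepsilon+2$ gives $O(m/\varepsilon^2+1/\varepsilon^4)$ time, and the space is $O(1/\varepsilon^2)$. This proves (d) and completes the proof of the theorem. ∎

Tsang et al. also consider a *probabilistic speedup*, in which every search, including the stopping test, examines only a random sample of fixed size. An added point still has $d>(1+\varepsilon)R_t$, so (7) gives

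$$R_{t+1}\ge\left(1+\frac{\varepsilon^2}{2(1+\varepsilon)}\right)R_t\ge\left(1+\frac{\varepsilon^2}{4}\right)R_t\ge e^{\varepsilon^2/5}R_t .$$

Hence $\tau\le5\varepsilon^{-2}\ln(R_*/R_0)$.

If Step 1 is exact, then $R_*/R_0\le2$. For an arbitrary initial pair, $\|\mathbf p_a-\mathbf p_b\|^2\ge2/C$ and $R_*^2\le D(\mathbf 0)^2=\tilde\kappa$ give $R_*/R_0\le\sqrt{2C\tilde\kappa}$. For fixed $C$ and $\kappa$, the fully sampled algorithm therefore takes $O(1/\varepsilon^2)$ iterations, $O(1/\varepsilon^8)$ time and $O(1/\varepsilon^4)$ space, which are the bounds they state. They leave a precise accuracy guarantee for this variant to future work, and we do not claim one.

## 5. Related Work

The points $\mathbf p_i$ in Section 3 are those of Tsang et al. (2005), and absorbing squared slacks into the feature map is older (Keerthi et al., 2000). Tsang et al. link the SVM and the MEB by matching their Lagrangian duals. Comparing the primal objectives makes strong duality unnecessary.

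The one-step bound $R_{t+1}\ge(d^2+R_t^2)/(2d)$ is due to Bădoiu and Clarkson (2002, 2003), who use it with $d=(1+\varepsilon)R_*$. They start from the lemma that every closed half-space containing the center of an MEB contains an input point on the sphere. They then balance two lower bounds on the new radius and solve the resulting recurrence. This yields the first assertion of (c), but not termination under Step 3. Ding (2019, Section 2.1) restates their result. The $O(1/\varepsilon^2)$ growth argument in Section 4.4 goes back to Bădoiu et al. (2002).

The closest work is that of Yıldırım (2008) and Clarkson (2010), who view such algorithms as Frank–Wolfe methods. The calculation in Section 4.1 is their line search, written with variances, and is not new. To obtain termination, Yıldırım bounds the time needed to halve the gap and sums over scales. The general Frank–Wolfe analysis (Clarkson, 2010; Jaggi, 2013; see also Pokutta, 2023, Section 4.1) proves an $O(1/t)$ rate for the objective by induction, and then uses a second argument to find an iterate with a small gap. To apply it to CVM, one must also bound a curvature constant in terms of $R_*$ and convert an additive gap into a relative one. Inequality (8) replaces all of these steps. What remains of the two stages is the maximum in its integrand.

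More recently, Goodwin and Lewis (2026) gave a short telescoping proof for a furthest-point method with prescribed step sizes, valid in Hadamard spaces. It concerns a different algorithm and does not treat a stopping test. Giliberti et al. (2026) use identity (1) for streaming and dynamic MEB problems.

Bounding a number of steps by the integral of the reciprocal of the progress is also a known device. It appears in Karp et al. (1988) and as the variable drift theorem (see Lengler, 2017). Smola et al. (2008) similarly compare a recurrence for bundle methods with a differential equation. Our contribution is to apply this device to the relative gap $\gamma_t$, so that the stopping test is handled in a single estimate, together with the example below.

## 6. An Example with $3/\varepsilon-6$ Iterations

Fix an integer $n\ge5$ and let $\varepsilon=1/(n+2)$. Take three mutually orthogonal groups of vectors with the following Gram matrices, where $\mathbf J$ is the all-ones matrix:

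- $\mathcal G_1$ has $n$ vectors, with Gram matrix $n\mathbf I-\mathbf J$;
- $\mathcal G_2$ has $n+1$ vectors, with Gram matrix $(n+1)\mathbf I$;
- $\mathcal G_3$ has $n+1$ vectors, with Gram matrix $(n+2)\mathbf I-\mathbf J$.

The last two matrices are positive definite. The first is positive semidefinite, and its null space is spanned by the all-ones vector. So the vectors exist, and their only linear relation is that $\mathcal G_1$ sums to zero.

List the groups in this order, start Step 1 from the first point, and break ties in favor of the earliest point. Each point of $\mathcal G_1$ is at squared distance $2n$ from every other point, so $\mathcal S_0$ consists of the first two points.

Suppose that the core set is an initial segment of the list, ending at the $j$th vector of some group. Let $\mathbf s$ be the sum of the first $j$ vectors of that group, and let $\mathbf g$ be the mean of $\mathcal G_2$. Define $\mathbf c$ and $R$ by Table 1. The remaining entries follow from the Gram matrices.

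| group | $\theta$ | $\mathbf c$ | $\lVert\mathbf c\rVert^2$ | $R^2$ | squared distance from $\mathbf c$ to each non-core point |
|---|---|---|---|---|---|
| $\mathcal G_1$ | $j/n$ | $\mathbf s/j$ | $1/\theta-1$ | $n-1/\theta$ | $n+1/\theta$ |
| $\mathcal G_2$ | $j/(n+1)$ | $\mathbf s/(n+1)$ | $\theta$ | $n-1+\theta$ | $n+1+\theta$ |
| $\mathcal G_3$ | $j/(n+2)$ | $(1-\theta)\mathbf g+\mathbf s/(n+2)$ | $1-\theta$ | $n+\theta$ | $n+2+\theta$ |

Table 1: The successive balls in the example.

Every core point is at squared distance exactly $R^2$ from $\mathbf c$, except that in the last row the points of $\mathcal G_1$ are at the smaller squared distance $n-\theta$. Moreover, $\mathbf c$ is a weighted mean of core points at distance $R$. In the first row the weights are uniform. In the other rows, spread weight $\theta$ evenly over the $j$ vectors and weight $1-\theta$ evenly over the preceding group.

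These weights have variance $R^2$. By (1), every weight vector $\alpha$ on the core set satisfies $V(\alpha)+\|\mathbf c-\mathbf c(\alpha)\|^2\le R^2$. Hence Step 2 returns exactly $\mathbf c$ and $R$.

In every row, $R^2<n+1$, and all non-core points are at the same squared distance, which is at least $R^2+2$. As long as such a point remains,

$$\frac{D_t^2}{R_t^2}>1+\frac2{n+1}>\left(1+\frac1{n+2}\right)^2=(1+\varepsilon)^2,$$

so CVM continues and adds the next point of the list. It stops only when all $3n+2$ points are in the core set. Thus

$$\tau=3n=\frac3\varepsilon-6>\frac2\varepsilon .$$

It remains to realize these points as an SVM. The coefficients of their only linear relation do not sum to zero, so the points are affinely independent and lie on a sphere. Move the origin to its center and append a coordinate equal to 1 to every point. This preserves distances, and hence the run. The new Gram matrix $\tilde{\mathbf K}$ is positive definite with constant diagonal. For large $C$, so is $\tilde{\mathbf K}-\mathbf I/C$. The one-class L2-SVM with this kernel matrix and this $C$ gives the run above.

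## 7. Conclusion

For L2-SVMs with a constant-diagonal kernel, the approximation, time and space guarantees of CVM follow from the variance identity and one integral. With exact search and $0<\varepsilon\le1$, an approximate solution appears within $2/\varepsilon$ iterations, and the stopping test certifies one within $4/\varepsilon$. With arbitrary tie-breaking, the best constant in the termination bound lies between 3 and 4. We have not determined it.
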